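\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{algorithm,algpseudocode}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{claim}[theorem]{Claim}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\Low}{\mathsf{L}}
\DeclareMathOperator{\E}{\mathbb{E}}
\DeclareMathOperator{\tr}{tr}

\title{Streaming Kernel PCA in Small Space: A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Streaming kernel Principal Component Analysis (PCA) asks for the top eigenvector of a feature covariance matrix after one pass over $n$ data points in arbitrary order. The main theorem of Deng, Song, Wang and Zhang says that, for features of dimension $O(d)$ and spectral ratio $R:=\lambda_1/\lambda_2\ge C\log n\log d$, Oja's scheme with a suitable learning rate reaches error $(\log d)/R$ in $O(d)$ space. Their proof, like that of Price and Xun, follows the normalized iterate over every time scale of the stream.

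We give a short, self-contained proof that never studies this trajectory. The coefficients of Oja's updates solve a triangular linear system. One norm bound on its matrix leaves a scalar recursion, and the recursion gives exponential growth.

The proof yields $C=150$ and the error bound $(\log d)/R$ with no additive term. With two small changes to the algorithm, it needs no assumption on the norms of the data points.
\end{abstract}

\section{Introduction}

PCA looks for the direction in which a data set varies most. Kernel PCA first passes the data $x_1,\dots,x_n\in\R^d$ through a feature map $\phi:\R^d\to\R^m$, so that its target is the top unit eigenvector $v^*$ of
\begin{align*}
\Sigma:=\frac1n\sum_{i=1}^n\phi(x_i)\phi(x_i)^\top .
\end{align*}
In the streaming model each point is seen once, and we cannot afford the $m^2$ entries of $\Sigma$. Oja's scheme \cite{o82} stores one vector and multiplies it by $I+\eta\phi(x_i)\phi(x_i)^\top$ when $x_i$ arrives, where $\eta$ is the learning rate.

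Deng, Song, Wang and Zhang \cite{dswz23} analyze this scheme on worst-case streams with a polylogarithmic spectral ratio. The difficulty is that the update matrices do not commute, so it is not clear that their product grows exponentially. Establishing this growth takes most of their analysis. This leads to the question
\begin{center}
{\it Can the growth be read off directly from the update rule?}
\end{center}
We show that it can.

\subsection{Related Work}

\paragraph{Streaming PCA in arbitrary order.}
The closest works are \cite{dswz23} and the paper of Price and Xun \cite{px24} on linear PCA. The former attributes its outline to an earlier work, cited there as MP22. The latter has the same outline and is the simplest previous proof that we know. From these papers we keep the plan of proving growth from the starting point $v^*$ and deducing correctness from growth. From \cite{px24} we also take three algorithmic ideas: testing the growth, returning a very long sample, and trying a grid of learning rates. Our contribution is the proof of growth. Kacham and Woodruff \cite{kw24} weaken the requirement to $R=\Omega(\log^2 d)$ by subsampling the stream and then applying \cite{px24}.

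\paragraph{Other settings.}
For independent samples Oja's scheme needs no large ratio; see for instance \cite{jjk+16,gkty26}. For adversarial regret, a fixed learning rate fails \cite{z26} and a random one is nearly optimal \cite{bghs26}. Those two papers measure cumulative reward rather than the error of the final direction.

\paragraph{Triangular truncation.}
Deleting the upper triangle of a matrix increases its norm by at most a logarithmic factor. This fact is classical \cite{kp70}. Writing a sweep of updates as a triangular system and applying it is a known technique for the Gauss--Seidel, Kaczmarz and cyclic coordinate descent methods \cite{o94,oz15,sy21}, where it shows that a sweep contracts. We borrow the technique and apply it only to the part of the data orthogonal to $v^*$. We include a proof of the bound that we use.

\subsection{Our Result}

We give a new proof of the main theorem of \cite{dswz23} (Theorems 1.1 and 5.2 there).

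\begin{theorem}[Informal version of Theorem~\ref{thm:formal}]\label{thm:informal}
Let $\phi:\R^d\to\R^m$ with $m=O(d)$, and let $R:=\lambda_1(\Sigma)/\lambda_2(\Sigma)$. Suppose that $R\ge150\log n\log d$. With a suitable learning rate, Algorithm~\ref{alg:main} makes one pass in $O(d)$ space and, with probability $1-\exp(-\Omega(\log d))$, returns a unit vector $u$ satisfying
\begin{align*}
1-\langle v^*,u\rangle^2\le(\log d)/R .
\end{align*}
For arbitrary $m$, the same holds with $m$ in place of $d$.
\end{theorem}

Three points in the original statement need to be made explicit.
\begin{itemize}
\item {\bf Dimension.} The output has $m$ coordinates, so $O(d)$ space presupposes $m=O(d)$. The proof in \cite{dswz23} takes $m=d$, and the conclusion of that paper gives the space as $O(m)$. We cover both readings.

\item {\bf Learning rate.} As in \cite{dswz23}, the rate $\eta$ is a parameter chosen according to the spectrum. Our choice depends only on $n\lambda_1(\Sigma)$ and the dimension. Appendix~\ref{app:rate} removes this knowledge at the cost of a factor $O(\log m)$ in space.

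\item {\bf Long samples.} The proof in \cite{dswz23} uses $\eta\|\phi(x_i)\|^2\le0.1$, which their theorem does not assume. We do not assume it, and this forces a change to the plain scheme. Indeed, take $n=m=d$ and the features $\sqrt R e_1,e_2,\dots,e_d$ with $R=C\log^2d$. For every $\eta>0$, the plain scheme maps a Gaussian vector $g$ to a multiple of $(\kappa g_1,g_2,\dots,g_d)$ with $1\le\kappa\le R$. For large $d$ this is typically almost orthogonal to $v^*=e_1$.
\end{itemize}

\paragraph{Roadmap.}
Section~\ref{sec:overview} explains the idea and compares it with the earlier proofs. Section~\ref{sec:prelim} states two elementary tools. Section~\ref{sec:alg} describes the algorithm and proves the growth lemma. Section~\ref{sec:result} derives the theorem, and Section~\ref{sec:conclusion} concludes.

\section{Technique Overview}\label{sec:overview}

Write $y_i=\sqrt\eta\,\phi(x_i)=a_iv^*+z_i$ with $z_i\perp v^*$. Oja's update is $v_i=v_{i-1}+c_iy_i$, where $c_i=\langle y_i,v_{i-1}\rangle$. We choose $\eta$ so that $\beta=\sum_ia_i^2$ equals $\log d$. The Gram matrix of the $z_i$ then has norm $\alpha=\beta/R\ll1/\log n$. The main task is to show that $\|v_n\|\ge e^{\Omega(\beta)}$ when $v_0=v^*$.

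\subsection{The Earlier Route}

The proofs in \cite{dswz23,px24} bound $\log\|v_n\|$ from below in terms of the normalized iterates, and must then control how these iterates drift. They bound the movement between any two times, prove a maximal inequality for sequences, apply it to the inner products of all samples with all iterates, and solve the resulting inequality for $\log\|v_n\|$. These four steps are Lemmas 2.2, 3.2, 2.5 and 2.6 of \cite{px24}, and statements C.2 to C.6 of \cite{dswz23}.

\subsection{Our Route}

\paragraph{A triangular system.}
We take the coefficients $c_i$ as the unknowns. Let $p_i=\langle v_i,v^*\rangle$. When $v_0=v^*$, the definition of $c_i$ reads
\begin{align*}
a_ip_{i-1}=c_i-\sum_{j<i}\langle z_i,z_j\rangle c_j .
\end{align*}
The sum is the action of a fixed matrix, the strict lower triangle of the Gram matrix, whose norm is $O(\alpha\log n)\ll1$. So the vectors $(a_ip_{i-1})_{i\le t}$ and $(c_i)_{i\le t}$ have almost the same length.

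\paragraph{A scalar recursion.}
Each update adds at least $2c_i^2$ to the squared norm, and almost all of the total lies along $v^*$. Hence $p_t^2\ge1+1.9\sum_{i\le t}a_i^2p_{i-1}^2$, which forces exponential growth.

This argument replaces all four steps above. It uses no normalized iterates, no comparison between pairs of times and no maximal inequality. The only dyadic step left is a halving induction on one matrix that does not depend on the iterates.

\section{Preliminary}\label{sec:prelim}

Section~\ref{sec:prelim:alg} states the truncation bound and Section~\ref{sec:prelim:prob} states a Gaussian estimate. Both are standard, and each is proved in a few lines in Appendix~\ref{app:tools}.

\paragraph{Notations.}
We write $\|\cdot\|$ for the Euclidean norm of a vector and the operator norm of a matrix, and $\log$ for the natural logarithm. For a square matrix $M$, let $\Low(M)$ be $M$ with all entries on and above the diagonal set to zero. We assume $n,m,d\ge2$ and $\Sigma\ne0$, and abbreviate $\lambda_j=\lambda_j(\Sigma)$. The stream is fixed before the algorithm draws its randomness. Space is the number of real numbers stored between arrivals.

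\subsection{An Algebra Tool}\label{sec:prelim:alg}

\begin{lemma}[Triangular truncation]\label{lem:trunc}
Every $M\in\R^{n\times n}$ satisfies $\|\Low(M)\|\le\lceil\log_2n\rceil\cdot\|M\|$.
\end{lemma}

\subsection{A Probability Tool}\label{sec:prelim:prob}

\begin{claim}\label{cla:gauss}
Let $g\sim\N(0,I_m)$. For every unit vector $\xi\in\R^m$ and every $\delta>0$,
\begin{align*}
\Pr\big[\,|\langle\xi,g\rangle|\le\delta\|g\|\,\big]\le\delta\sqrt m .
\end{align*}
\end{claim}

\section{Definitions, Update Rule and Its Properties}\label{sec:alg}

We decompose the samples in Section~\ref{sec:alg:def}, give the algorithm in Section~\ref{sec:alg:rule}, and prove that the iterate grows in Section~\ref{sec:alg:prop}.

\subsection{Definitions}\label{sec:alg:def}

\begin{definition}\label{def:main}
Given $\eta>0$, let $\beta:=\eta n\lambda_1$, $\alpha:=\eta n\lambda_2$ and $P:=I-v^*(v^*)^\top$. For $1\le i\le n$, let
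\begin{align*}
y_i:=\sqrt\eta\,\phi(x_i),\qquad a_i:=\langle y_i,v^*\rangle,\qquad z_i:=Py_i .
\end{align*}
Let $G\in\R^{n\times n}$ be the Gram matrix $G_{i,j}:=\langle z_i,z_j\rangle$.
\end{definition}

The matrix $G$ has the same nonzero eigenvalues as $\sum_iz_iz_i^\top=\eta nP\Sigma P$. Therefore
\begin{align}\label{eq:data}
\sum_{i=1}^na_i^2\ge\beta\qquad\text{and}\qquad\|G\|\le\alpha .
\end{align}
Both hold with equality, but these inequalities are all that we use about $\alpha$ and $\beta$ until Section~\ref{sec:result:main}. The second one gives, for every $b\in\R^n$,
\begin{align}\label{eq:comb}
\Big\|P\sum_{i=1}^nb_iy_i\Big\|^2=b^\top Gb\le\alpha\|b\|^2 .
\end{align}

\subsection{Update Rule}\label{sec:alg:rule}

\begin{definition}[Update rule]\label{def:update}
Given $v_0\in\R^m$, define
\begin{align*}
c_i:=\langle y_i,v_{i-1}\rangle,\qquad v_i:=v_{i-1}+c_iy_i,\qquad E_t:=\sum_{i=1}^tc_i^2 .
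\end{align*}
Thus $v_n=Bv_0$, where $B:=(I+y_ny_n^\top)\cdots(I+y_1y_1^\top)$.
\end{definition}

Algorithm~\ref{alg:main} is the algorithm of \cite{dswz23} with two changes. First, it returns a long sample at once. Second, its final answer is the direction of $v_n-v_0$ rather than $v_n$, and it reports failure ($\bot$) if the iterate has not grown. Subtracting $v_0$ avoids an additive error term, which would exceed $(\log d)/R$ for very large $R$. Remark~\ref{rem:plain} treats the unchanged algorithm.

\begin{algorithm}[!ht]
\caption{Streaming kernel PCA}\label{alg:main}
\begin{algorithmic}[1]
\Procedure{KernelPCA}{$\phi,\eta$}
\State Draw and store $v_0\sim\N(0,I_m)$
\For{$i=1\to n$}
\State Read $x_i$ and set $y_i\gets\sqrt\eta\,\phi(x_i)$
\State {\bf if} $\|y_i\|>1$ {\bf then return} $y_i/\|y_i\|$
\State $v_i\gets v_{i-1}+\langle y_i,v_{i-1}\rangle\,y_i$
\EndFor
\State {\bf if} $\|v_n\|\le3\|v_0\|$ {\bf then return} $\bot$
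\State \Return $(v_n-v_0)/\|v_n-v_0\|$
\EndProcedure
\end{algorithmic}
\end{algorithm}

\subsection{Properties of the Update Rule}\label{sec:alg:prop}

\begin{claim}\label{cla:energy}
For every $v_0$ and every $0\le t\le n$,
\begin{align*}
v_t-v_0=\sum_{i=1}^tc_iy_i\qquad\text{and}\qquad\|v_t\|^2\ge\|v_0\|^2+2E_t .
\end{align*}
\end{claim}
\begin{proof}
Sum the identities $v_i-v_{i-1}=c_iy_i$ and $\|v_i\|^2-\|v_{i-1}\|^2=2c_i^2+c_i^2\|y_i\|^2$.
\end{proof}

\begin{lemma}[Growth]\label{lem:growth}
If $\alpha\lceil\log_2n\rceil\le0.02$ and $\|y_i\|\le1$ for all $i$, then $\|Bv^*\|\ge1.7^\beta$.
\end{lemma}
\begin{proof}
We have $\alpha\le0.02$, and $\|\Low(G)\|\le0.02$ by Lemma~\ref{lem:trunc}. Run the update from $v_0=v^*$, and let $p_t:=\langle v_t,v^*\rangle$. Since $Pv_0=0$, Claim~\ref{cla:energy} gives $Pv_{i-1}=\sum_{j<i}c_jz_j$. Hence
\begin{align*}
c_i=\langle a_iv^*+z_i,v_{i-1}\rangle=a_ip_{i-1}+\sum_{j<i}G_{i,j}c_j .
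\end{align*}
In other words, the leading $t\times t$ block of $I-\Low(G)$ maps $(c_i)_{i\le t}$ to $(a_ip_{i-1})_{i\le t}$. This block has norm at most $1.02$, so
\begin{align}\label{eq:key}
\sum_{i=1}^ta_i^2p_{i-1}^2\le1.02^2\,E_t .
\end{align}
For $0\le t\le n$, we obtain
\begin{align*}
p_t^2
&=\|v_t\|^2-\|Pv_t\|^2\\
&\ge1+(2-\alpha)E_t\\
&\ge1+1.9\sum_{i=1}^ta_i^2p_{i-1}^2=:S_t,
\end{align*}
where the second step uses Claim~\ref{cla:energy} and Eq.~\eqref{eq:comb}, and the third step uses Eq.~\eqref{eq:key} and $1.98/1.02^2>1.9$. Consequently, for $t\ge1$,
\begin{align*}
S_t=S_{t-1}+1.9\,a_t^2p_{t-1}^2\ge(1+1.9\,a_t^2)\,S_{t-1}\ge2.9^{a_t^2}\,S_{t-1},
\end{align*}
where the last step uses $a_t^2\le1$ and the convexity bound $2.9^x\le1+1.9x$ on $[0,1]$. Since $S_0=1$, Eq.~\eqref{eq:data} gives $\|Bv^*\|^2\ge p_n^2\ge S_n\ge2.9^\beta\ge1.7^{2\beta}$.
\end{proof}

\section{The Kernel PCA Result}\label{sec:result}

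\subsection{Guarantee for the Output}

\begin{theorem}\label{thm:output}
For every $\eta>0$, Algorithm~\ref{alg:main} has the following properties.
\begin{itemize}
\item Property 1. Any vector $u$ that it returns satisfies $1-\langle v^*,u\rangle^2\le\alpha$.
\item Property 2. If $\alpha\lceil\log_2n\rceil\le0.02$, it returns $\bot$ with probability at most $3\sqrt m\cdot1.7^{-\beta}$.
\end{itemize}
\end{theorem}
\begin{proof}
{\bf Proof of Property 1.}
Note that $1-\langle v^*,u\rangle^2=\|Pu\|^2$. If $u=y_i/\|y_i\|$ with $\|y_i\|>1$, then $\|Pu\|^2\le\|Py_i\|^2\le\alpha$ by Eq.~\eqref{eq:comb}. Otherwise $u=w/\|w\|$, where $w:=v_n-v_0$ and $\|w\|>2\|v_0\|$. By Claim~\ref{cla:energy},
\begin{align*}
2E_n\le\|v_n\|^2-\|v_0\|^2=\|w\|^2+2\langle w,v_0\rangle\le2\|w\|^2 .
\end{align*}
Since $w=\sum_ic_iy_i$, Eq.~\eqref{eq:comb} gives $\|Pw\|^2\le\alpha E_n\le\alpha\|w\|^2$.

{\bf Proof of Property 2.}
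If some $\|y_i\|>1$, the algorithm never returns $\bot$. Otherwise $\|B\|\ge1.7^\beta$ by Lemma~\ref{lem:growth}. Let $\xi$ be a top unit right singular vector of $B$, which does not depend on $v_0$. Then
\begin{align}\label{eq:start}
\|v_n\|=\|Bv_0\|\ge1.7^\beta\,|\langle\xi,v_0\rangle| .
\end{align}
So the answer $\bot$ implies $|\langle\xi,v_0\rangle|\le3\cdot1.7^{-\beta}\|v_0\|$, and Claim~\ref{cla:gauss} bounds the probability of this event.
\end{proof}

\subsection{Main Result}\label{sec:result:main}

\begin{theorem}[Formal version of Theorem~\ref{thm:informal}]\label{thm:formal}
Let $\phi:\R^d\to\R^m$ and $x_1,\dots,x_n\in\R^d$ be arbitrary, and let $R:=\lambda_1/\lambda_2$. Let $k\ge2$ and suppose that $R\ge150\log n\log k$. With $\eta:=(\log k)/(n\lambda_1)$, Algorithm~\ref{alg:main} makes one pass in $O(m)$ space and returns a unit vector $u$ satisfying
\begin{align*}
1-\langle v^*,u\rangle^2\le(\log k)/R
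\end{align*}
with probability at least $1-3\sqrt m\,k^{-0.53}$.

In particular, if $m=O(d)$ and $k=d$, the space is $O(d)$ and the failure probability is $\exp(-\Omega(\log d))$. For arbitrary $m$ and $k=m$, the failure probability is $\exp(-\Omega(\log m))$.
\end{theorem}
\begin{proof}
The algorithm stores only $\eta$, $v_0$ and the current iterate. Our choice of $\eta$ gives $\beta=\log k$ and $\alpha=(\log k)/R$. Since $\lceil\log_2n\rceil\le2\log_2n\le3\log n$, we have $\alpha\lceil\log_2n\rceil\le3/150=0.02$. Now apply Theorem~\ref{thm:output} and use $\log1.7>0.53$.
\end{proof}

By Property 1 a returned vector is never wrong, so running $q$ independent copies raises the failure probability to the $q$-th power. Theorem~\ref{thm:output} also shows that a learning rate larger by a constant factor costs only that factor in the error and in the requirement on $R$.

\begin{remark}[The unchanged algorithm]\label{rem:plain}
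Under the hypotheses of Lemma~\ref{lem:growth}, the same proof covers the output $v_n/\|v_n\|$. Claim~\ref{cla:energy} and Eq.~\eqref{eq:comb} give $\|Pv_n\|\le\|v_0\|+\sqrt{\alpha/2}\,\|v_n\|$. By Eq.~\eqref{eq:start}, Claim~\ref{cla:gauss} and $1.7>\sqrt e$, we have $\|v_n\|\ge e^{\beta/4}\|v_0\|$ with probability at least $1-\sqrt m\,e^{-\beta/4}$. On this event,
\begin{align*}
\|Pv_n\|/\|v_n\|\le\sqrt{\alpha/2}+e^{-\beta/4}.
\end{align*}
This implies Theorem 5.1 of \cite{dswz23} and the guarantee for Oja's algorithm in Theorem 1.1 of \cite{px24}.
\end{remark}

\section{Conclusion}\label{sec:conclusion}

The interaction between the samples' components orthogonal to $v^*$ is described by the single matrix $\Low(G)$. When that matrix is small, Oja's iterate grows almost as it would in one dimension, and the small-space guarantee for kernel PCA follows. Like \cite{dswz23}, we work in exact arithmetic and obtain $O(m)$ space for a given learning rate. We do not know whether the extra factor $O(\log m)$ is needed when no rate is given.

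\appendix
\section*{Appendix}

\paragraph{Roadmap.}
Appendix~\ref{app:tools} proves the two tools of Section~\ref{sec:prelim}, which completes the proof of the main theorem. Appendix~\ref{app:ext} gives two extensions that the main theorem does not use.

\section{Proofs of the Tools}\label{app:tools}

\begin{proof}[Proof of Lemma~\ref{lem:trunc}]
Pad $M$ with zeros so that $n=2^s$, and induct on $s$. If $s=0$, then $\Low(M)=0$. Otherwise cut $M$ into four equal blocks, so that
\begin{align*}
\Low(M)=\begin{pmatrix}\Low(M_{11})&0\\0&\Low(M_{22})\end{pmatrix}+\begin{pmatrix}0&0\\M_{21}&0\end{pmatrix}.
\end{align*}
Every block of $M$ has norm at most $\|M\|$, and the norm of a block diagonal matrix is the largest norm of its blocks. So the two terms have norms at most $(s-1)\|M\|$ and $\|M\|$.
\end{proof}

\begin{proof}[Proof of Claim~\ref{cla:gauss}]
We may assume $\delta^2<1/m$. Write $g=\gamma\xi+h$ with $h\perp\xi$. Then $\gamma\sim\N(0,1)$ is independent of $h$, and $\E\|h\|\le\sqrt{m-1}$. The event in question is $|\gamma|\le\delta\|h\|/\sqrt{1-\delta^2}$. The density of $\gamma$ is below $1/2$, so this event has probability at most $\delta\sqrt{(m-1)/(1-\delta^2)}\le\delta\sqrt m$.
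\end{proof}

\section{Two Extensions}\label{app:ext}

\subsection{Removing the Stream Length}

For positive semidefinite matrices, the size in Lemma~\ref{lem:trunc} can be replaced by the rank, up to a constant factor (compare \cite{oz15}). To see this, we halve the trace instead of the index set.

\begin{lemma}\label{lem:rank}
Let $M$ be positive semidefinite with $\|M\|\le\alpha$ and $\tr[M]\le2^s\alpha$, where $s\ge0$ is an integer. Then $\|\Low(M)\|\le(2s+1)\alpha$.
\end{lemma}
\begin{proof}
If $s=0$, then $\|\Low(M)\|\le\|M\|_F\le\tr[M]\le\alpha$, where $\|\cdot\|_F$ is the Frobenius norm. Otherwise let $j$ be the first index with $\sum_{i\le j}M_{i,i}\ge\tr[M]/2$. The principal blocks on $\{i<j\}$ and $\{i>j\}$ have trace at most $2^{s-1}\alpha$. By induction, their truncations form a block diagonal matrix of norm at most $(2s-1)\alpha$. The rest of $\Low(M)$ consists of two submatrices of $M$: rows $\ge j$ with columns $<j$, and rows $>j$ with column $j$. Each has norm at most $\alpha$.
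\end{proof}

\begin{corollary}
Theorem~\ref{thm:formal} also holds with the hypothesis on $R$ replaced by $R\ge450\log m\log k$.
\end{corollary}
\begin{proof}
The hypothesis on $R$ served only to give $\alpha\le0.02$ and $\|\Low(G)\|\le0.02$ in Lemma~\ref{lem:growth}. Since $G$ has rank at most $m$, we have $\tr[G]\le m\alpha$. By Lemma~\ref{lem:rank}, both quantities are at most $(2\lceil\log_2m\rceil+1)\alpha\le9\alpha\log m\le0.02$.
\end{proof}

For $k=m=d$, this reaches the threshold $R=\Omega(\log^2d)$ of \cite{kw24} without subsampling.

\subsection{Unknown Learning Rate}\label{app:rate}

We run a grid of rates as in \cite{px24}, and keep only those compatible with the running trace.

\begin{corollary}
Under the hypotheses of Theorem~\ref{thm:formal}, a one-pass algorithm that is given only $\phi$ and $k$ achieves error $(\log k)/R$ in $O(m\log m)$ space, with probability at least $1-3\sqrt m\,k^{-0.52}$.
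\end{corollary}
\begin{proof}
Maintain $T_t:=\sum_{i\le t}\|\phi(x_i)\|^2$. Call a rate $\eta\in\{1.01^j:j\in\mathbb Z\}$ \emph{live} at time $t$ if
\begin{align*}
0.01\log k<\eta T_t\le m\log k .
\end{align*}
Each rate is live during an interval of times, and $O(\log m)$ rates are live at once. When a rate becomes live at time $t$, start a copy of Algorithm~\ref{alg:main} with that rate on $x_t,x_{t+1},\dots$. Discard the copy, and any answer it has given, when the rate ceases to be live. At the end, among the remaining copies whose answer is not $\bot$, use the one with the smallest rate.

Let $\eta^*$ be the largest grid rate with $\eta^*n\lambda_1\le\log k$, so that $\eta^*n\lambda_1>0.99\log k$. It is live at the end, because $n\lambda_1\le T_n\le mn\lambda_1$. Starting a copy late amounts to replacing an initial segment of the $y_i$ by zero. This does not increase $\|G\|$, and it lowers $\sum_ia_i^2$ by at most $0.01\log k$. Hence every remaining copy with $\eta\le\eta^*$ has $\|G\|\le(\log k)/R$, and the copy with rate $\eta^*$ satisfies Eq.~\eqref{eq:data} with $\alpha=(\log k)/R$ and $\beta=0.98\log k$.

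By Property 2 of Theorem~\ref{thm:output}, that copy returns $\bot$ with probability at most $3\sqrt m\cdot1.7^{-0.98\log k}\le3\sqrt m\,k^{-0.52}$. If it does not, the selected rate is at most $\eta^*$, and Property 1 gives the error bound.
\end{proof}

\end{document}
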